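# MATCHING THE ORACLE AT EVERY QUANTILE IN HEAVY-TAILED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under heavy-tailed rewards, even an oracle that always plays the best arm can suffer a large realized loss. Tail guarantees for bandits are therefore usually stated for pseudo-regret. We instead compare the whole distribution of the learner's total payoff with that of the oracle. The *dominance regret* is the smallest sure payment that makes the first stochastically dominate the second. Equivalently, it is the largest gap in value-at-risk over all confidence levels. When the arms share a noise law, we show that dominance regret must be linear in the horizon $T$ under Gaussian or Laplace noise, but can be logarithmic under heavy tails. For power-law noise with tail index $\alpha>1$, the optimal rate on a fixed instance is exactly $\alpha$ times the Lai–Robbins bound. One policy attains it without knowing the noise density or $\alpha$. We also find the exact constant for lognormal-type and stretched-exponential tails. The minimax order is $\sqrt T$ for $\alpha<2$, $\sqrt{T\log T}$ for $\alpha>2$, and $T^{1/(2-\kappa)}$ for tails $e^{-x^\kappa}$ with $0<\kappa<1$.

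## 1 INTRODUCTION

A trading desk that learns which strategy to use is judged on its total payoff. A bad total may come from poor choices or from reward noise, and the desk bears the loss in either case.

Anonymous (2027) separates these two sources under a finite-moment assumption. That paper shows that the realized shortfall of an oracle can have a polynomial tail, and so turns to pseudo-regret. Its policy, Budget-Calibrated Robust Racing (BCRR), attains the optimal order of the pseudo-regret tail exponent under an expected-regret budget. This protection requires polynomially many exploratory pulls, and the paper proves that it is incompatible with logarithmic regret.

The oracle's noise rules out a light shortfall tail, but it leaves open how closely a learner can reproduce the oracle's distribution. Adding a noise bound to a pseudo-regret bound does not settle this, because a constant factor lost on the noise term can far exceed the cost of learning. We therefore ask:

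*How much must a learner be paid for its payoff to be as good as the oracle's at every quantile?*

We answer this question when the arms share a noise law, as they do in the main experiment of Anonymous (2027). On a fixed instance, the price is an explicit constant times $\log(1/\mathbb P(\xi<-T))$, where $\xi$ is one noise variable. Heavier tails thus make it smaller. The paper makes three contributions.

**An obstruction under light tails.** If losses have an exponential moment and shifted reward laws have finite divergence, every policy needs a payment linear in $T$ (Section 4).

**Exact constants and minimax rates.** Under heavy tails, we determine the optimal leading constant on separated instances and the worst-case order (Section 5). The policies use only clipped rewards, which limits the dependence between their decisions and the total noise (Section 6).

**The right amount of exploration.** Under power-law noise, a policy with logarithmic regret eventually stochastically dominates BCRR on every separated instance. A policy that attains the Lai–Robbins bound explores too little, and has polynomial dominance regret on some instance (Section 7).

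## 2 RELATED WORK

**Pseudo-regret tails.** Fan & Glynn (2025) show that asymptotically optimal policies have heavy pseudo-regret tails. They also show that multiplying logarithmic exploration by a constant improves the polynomial tail exponent, a mechanism we use. Simchi-Levi et al. (2022; 2025) and Lee & Oh (2026) characterize tradeoffs between the mean and the tail under light-tailed rewards. Panda & Agrawal (2026), Gupta et al. (2026), and Anonymous (2027) treat broader reward classes. These works describe which pseudo-regret tails are attainable. We identify the tail that is needed to match the oracle's payoff distribution. To our knowledge, this criterion has not been studied. It also differs from the risk criteria of Cassel et al. (2018), which apply to the empirical distribution of single-round rewards.

**Dominance under background risk.** Tarsney (2018), Pomatto et al. (2020), and Mu et al. (2020) show that sufficiently heavy independent noise can turn a higher mean into first-order stochastic dominance. They also observe that thin-tailed noise generally cannot. This idea underlies our results. In a bandit, however, the same noise drives the decisions, so it is not independent of the pseudo-regret.

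**Sums of heavy-tailed variables.** Our density estimates use classical single-big-jump methods (Fuk & Nagaev, 1971; Denisov et al., 2008; Foss et al., 2013). We prove the versions that we need.

## 3 PROBLEM FORMULATION AND DOMINANCE REGRET

The number of arms $K\ge2$ is fixed and the horizon $T$ is known. In round $t$, the learner chooses $A_t$ and receives
$$Y_t=\mu_{A_t}+\xi_t,\qquad \mu\in[0,1]^K,$$
where the $\xi_t$ are i.i.d. with mean zero and density $f$. Write $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, and let $N_i$ be the number of pulls of arm $i$. We call $\mu$ *separated* if its optimal arm is unique and $\mu^\star<1$.

The pseudo-regret, the oracle's shortfall, and the learner's shortfall are
$$\mathsf{Reg}_T=\sum_iN_i\Delta_i,\qquad L_T=-\sum_{t=1}^T\xi_t,\qquad \widehat{\mathsf{Reg}}_T=T\mu^\star-\sum_{t=1}^TY_t=L_T+\mathsf{Reg}_T .$$
The **dominance regret** of a policy is
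$$
\begin{aligned}
D_T(\mu)&=\min\big\{c\ge0:\ \mathbb P(\widehat{\mathsf{Reg}}_T>x+c)\le\mathbb P(L_T>x)\ \text{ for all }x\in\mathbb R\big\}\\
&=\sup_{0<\delta<1}\big[Q_{1-\delta}(\widehat{\mathsf{Reg}}_T)-Q_{1-\delta}(L_T)\big],
\end{aligned}
$$
where $Q_{1-\delta}$ denotes the $(1-\delta)$-quantile. It satisfies $\mathbb E\,\mathsf{Reg}_T\le D_T\le T$. For every monotone, cash-additive, law-invariant risk measure, the learner's risk exceeds the oracle's by at most $D_T$. This includes value-at-risk and expected shortfall at all levels.

**Assumption 1** (Regular heavy tails). *The function $\log f$ is $C_0$-Lipschitz, and*
$$C_0^{-1}e^{-h(|x|)}\le f(x)\le C_0e^{-h(|x|)}$$
*for a continuous, increasing, concave $h:[0,\infty)\to[1,\infty)$ of one of two types.*

*(P) $h(x)=1+(1+\alpha)\log(1+x)$ with $\alpha>1$. Set $H_T=\alpha\log T$ and $\kappa=0$.*

*(S) $h$ is regularly varying with index $\kappa\in[0,1)$, and $h(x)/\log x\to\infty$. Set $H_T=h(T)$.*

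Type (P) includes Student, symmetric stable, and two-sided Pareto type II noise with finite mean. Type (S) includes lognormal-type and stretched-exponential tails. In both cases $H_T\sim\log(1/\mathbb P(\xi_1<-T))$.

Let $I(s)=\int f(x)\log\frac{f(x)}{f(x-s)}\,dx$. Under Assumption 1, $I$ is $C_0$-Lipschitz and positive for $s\ne0$. Comparison with the $\chi^2$ divergence gives $I(s)\le(e^{C_0|s|}-1)^2$. For separated $\mu$, define
$$\mathcal C(\mu)=\sum_{i:\Delta_i>0}\Delta_i\sup_{0<d<1-\mu^\star}\frac{d^\kappa}{I(\Delta_i+d)} .$$
When $\kappa=0$, this is the constant in the classical lower bound $\mathcal C(\mu)\log T$ on expected regret with known $f$ (Lai & Robbins, 1985; Burnetas & Katehakis, 1996).

**Why the arms share a noise law.** On the full moment class of Anonymous (2027), no finite payment suffices. Let one arm pay $1/2$ surely, and let the others pay $1/2-E/4$ with $E$ standard exponential. For some placement of the good arm, the first pull misses it with positive probability. The learner's shortfall is then unbounded, while the oracle's is zero. Some relation between the arms' tails is therefore necessary.

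## 4 UNAVOIDABLE LINEAR COST UNDER LIGHT TAILS

We first show that light-tailed noise rules out sublinear dominance regret. This result does not use Assumption 1.

**Theorem 1** (Light-tail obstruction). *Suppose that $\mathbb Ee^{-t\xi_1}<\infty$ for some $t>0$ and that $I(1/2)<\infty$. Let $\mu=(\frac12,\frac14,\dots,\frac14)$, and obtain $\mu'$ by raising the second mean to $\frac34$. There is $c>0$ such that, for all large $T$, every policy satisfies*
$$\max\{D_T(\mu),D_T(\mu')\}\ge cT .$$

The proof is in Appendix C. The oracle suffers a linear loss with probability $e^{-\Omega(T)}$. Making a wrong choice of arm equally rare takes linearly many samples.

## 5 THE PRICE OF MATCHING THE ORACLE

We state the guarantee of Tail-Matched Verification (TMV), which is constructed in Section 6, and then its converse.

**Theorem 2** (Attaining the exact constant). *There is one policy, depending only on $K$ and $T$, such that for every density of type (P) and every separated $\mu$,*
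$$\lim_{T\to\infty}\frac{D_T(\mu)}{\log T}=\alpha\,\mathcal C(\mu).$$
*For each $h$ of type (S), there is a policy depending only on $(K,T,h)$ such that $D_T(\mu)/h(T)\to\mathcal C(\mu)$ for every corresponding density and every separated $\mu$.*

**Theorem 3** (Converse). *Fix a density satisfying Assumption 1, which the policy may know. Suppose that $D_T(\mu')\le H_T\,T^{o(1)}$ for every separated $\mu'$. Then every separated $\mu$ satisfies*
$$\liminf_{T\to\infty}\frac{D_T(\mu)}{H_T}\ \ge\ \liminf_{T\to\infty}\frac{\mathbb E_\mu\mathsf{Reg}_T}{H_T}\ \ge\ \mathcal C(\mu).$$

The proofs are in Appendices B and C.

**Proof intuition.** Under (P), the oracle's shortfall has density of order $T^{-\alpha}$ at linear thresholds. Committing to a wrong arm with probability $p$ moves the corresponding quantiles by about $pT^\alpha$. The learner therefore needs $p\le T^{-\alpha+o(1)}$, whereas expected regret only needs $p\le T^{-1+o(1)}$. The ratio of the two exponents is the factor $\alpha$. The confidence levels that force this cost have $\delta\asymp T^{1-\alpha}$.

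**Worst-case rates.** Put $x_T=\sqrt T$ under (P) with $\alpha<2$. In all other cases, let $x_T$ be the positive root of
$$x^2=T\,h(x).$$
For $\alpha>2$ and for type (S), this is the scale at which one large jump becomes more likely than a Gaussian fluctuation of the sum.

**Theorem 4** (Minimax dominance regret). *Under Assumption 1, with $\alpha\ne2$ in case (P),*
$$\inf_{\text{policies}}\ \sup_{\mu\in[0,1]^K}D_T(\mu)\asymp x_T .$$
*The upper bound is attained by a policy that knows only $(K,T,h,C_0)$. For each fixed $\mu$ and all large $T$, that policy also satisfies $D_T(\mu)\le CH_T\sum_{i:\Delta_i>0}\Delta_i^{-1}$.*

| Noise tail | Fixed separated instance | Worst-case order |
|---|---|---|
| $x^{-\alpha}$, $1<\alpha<2$ | $\alpha\,\mathcal C(\mu)\log T$ | $\sqrt T$ |
| $x^{-\alpha}$, $\alpha>2$ | $\alpha\,\mathcal C(\mu)\log T$ | $\sqrt{T\log T}$ |
| $e^{-\log^2x}$ | $\mathcal C(\mu)\log^2T$ | $\sqrt T\log T$ |
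| $e^{-x^\kappa}$, $0<\kappa<1$ | $\mathcal C(\mu)\,T^\kappa$ | $T^{1/(2-\kappa)}$ |
| Gaussian or Laplace | linear on one of two fixed instances | $T$ |

Table 1: Optimal dominance regret.

## 6 TAIL-MATCHED VERIFICATION

A bound on dominance regret must control the pseudo-regret conditionally on every value of $L_T$, however unlikely. We achieve this by letting the policy see only rewards projected onto a fixed interval $[-b,b]$.

**Clipping and decoupling.** Let $g_T$ be the density of $L_T$. Let $\mathcal G_m$ be generated by the projections of $\xi_1,\dots,\xi_m$ onto $[-b-1,b+1]$. If a deterministic policy uses only its first $m$ clipped rewards, all its actions are $\mathcal G_m$-measurable. The next three propositions hold under Assumption 1 and are proved in Appendix A.

**Proposition 1** (Decoupling). *For $1\le m<T$, the conditional density of $L_T$ given $\mathcal G_m$ is at most $e^{Ch(m)}g_T$, where $C$ does not depend on $m$ or $T$.*

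For $w>0$, define the window ratio
$$\Psi_w(z)=\sup_x\frac{\mathbb P(x-z<L_T\le x+w)}{\mathbb P(x<L_T\le x+w)} .$$

**Proposition 2** (From pseudo-regret to dominance). *Suppose that $\mathsf{Reg}_T$ and $\Xi$ are $\mathcal G_m$-measurable, and that the conditional density of $L_T$ given $\mathcal G_m$ is at most $\Xi g_T$. Then, for $r\ge0$,*
$$\mathbb E\big[\Xi\,\Psi_w(\mathsf{Reg}_T)\mathbf 1\{\mathsf{Reg}_T>r\}\big]\le1\quad\Longrightarrow\quad D_T\le r+w .$$

**Proposition 3** (Window bounds). *For all $z\ge0$, $\Psi_1(z)\le C(1+z)e^{h(z)}$. Under (P), also $\Psi_1(T)\le CT^\alpha$.*

**Fitting the noise.** The policy has an integer level $k$ and a small tolerance $\eta$.

- Under (P), let $\mathcal F_k$ contain the densities satisfying Assumption 1 with $C_0=k$ and some index $\alpha(f)\in[1+1/k,k]$. Put $\ell=\log T$.
- Under (S), let $\mathcal F_k$ contain the densities with $C_0=k$ and the given $h$. Put $\alpha(f)=1$ and $\ell=h(T)$.

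In both cases $H_T=\alpha(f)\ell$. Let $\mathcal U_k=\{f(\cdot-\theta):f\in\mathcal F_k,\ \theta\in[0,1]\}$, and write $\theta(u)$ and $\alpha(u)$ for the mean and index of $u\in\mathcal U_k$. Choose $b_0$ so that each $u\in\mathcal U_k$ has mass at most $\eta$ outside $(-b_0,b_0)$. Lemma 3 in Appendix B gives an estimator $\mathrm{Fit}$ with values in $\mathcal U_k$ that uses only clipped samples.

**Algorithm 1** Tail-Matched Verification at level $k$

Set $n_0=\lceil\eta\ell\rceil$ and $n_1=\lceil\ell\log\ell\rceil$. Each step uses fresh samples.

1. Pull each arm $i$ a total of $n_0$ times, and let $\tilde u_i$ be its fit. Choose a leader $j$ maximizing $\theta(\tilde u_j)$.
2. Pull arm $j$ another $n_1$ times, and let $\hat u$ be the fit. Set $\hat H=(\alpha(\hat u)+2\eta)\ell$ and $\hat d=\min\{1,\,1-\theta(\hat u)+\eta\}$.
3. For each $i\ne j$, define the scores
$$\lambda_{i,d}(y)=\mathbf 1\{|y|<b_0\}\log\frac{\tilde u_i(y)}{\hat u(y-d)}-2\eta .$$
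Pull arm $i$ at most $n_1$ times. Stop and *reject* it once its new rewards satisfy $\sum_s\lambda_{i,d}(Y_s)\ge d^\kappa\hat H$ for every $d\in(0,\hat d]$.
4. If every $i\ne j$ is rejected, commit to $j$. Otherwise pull every arm $n_1$ more times, and commit to an arm whose new fit has the largest mean.

Step 3 tests whether arm $i$ could exceed the leader by $d$. On the logarithmic scale, the error level of this test is the probability that one noise variable causes the same loss $dT$. TMV runs Algorithm 1 with a level that grows slowly with $T$. Estimating, verifying, and falling back is a familiar design (Karnin, 2016; Dong & Ma, 2023).

**The minimax policy.** Theorem 4 uses a simpler rule. Project rewards onto $[0,1]$ and pull each arm once. Then pull an arm maximizing its average projected reward plus
$$\mathrm{rad}(n)=\min\Big\{\frac{x_T}{n},\ \sqrt{\frac{\Gamma h(T)}{n}}\Big\},$$
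where $n$ is its pull count and $\Gamma$ is a large constant. This form of bonus is due to Simchi-Levi et al. (2025); see also Lee & Oh (2026).

## 7 CONSEQUENCES FOR TAIL SAFETY

**Exploring too much.** An exponentially small probability of linear pseudo-regret can leave the payoff worse at every confidence level.

**Corollary 1** (Dominance over BCRR). *Assume (P). Fix a separated $\mu$ and any tuning of BCRR, with moment parameter $\varepsilon\in(0,1]$. There is $c>0$ such that, for all large $T$ and every $\delta\in(0,1)$,*
$$Q_{1-\delta}\big(\widehat{\mathsf{Reg}}_T^{\rm TMV}\big)\le Q_{1-\delta}\big(\widehat{\mathsf{Reg}}_T^{\rm BCRR}\big)-cT^{1/(1+\varepsilon)} .$$

On these instances, any decision maker who cares about total payoff and prefers more to less will choose TMV, whatever their attitude to risk. This is consistent with the optimality of BCRR, which concerns pseudo-regret over the full moment class.

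**Exploring too little.** Saving any constant fraction of the exploration in Theorem 2 has a polynomial cost.

**Corollary 2** (Cost of a smaller multiplier). *Assume (P). Suppose that $\mathbb E_\mu\mathsf{Reg}_T\le(\beta+o(1))\,\mathcal C(\mu)\log T$ at some separated $\mu$, with $\beta<\alpha$. For each $0<\gamma<\alpha-\beta$, there are a separated $\mu'$ and $c>0$ such that*
$$D_T(\mu')\ge cT^{\min\{\gamma,1\}}\qquad\text{for infinitely many }T.$$

In particular, when $\alpha>2$, a policy that attains the Lai–Robbins bound fails to have sublinear dominance regret. Both corollaries are proved in Appendix D.

## 8 CONCLUSION AND LIMITATIONS

Under power-law noise, a learner can match the oracle at every quantile for a logarithmic payment. The optimal constant is the tail index times the Lai–Robbins constant. The payment grows as the tails become lighter, and it is linear for Laplace or Gaussian noise.

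The upper bounds require a known horizon and a common noise density whose two tails have the same order. Theorem 2 is asymptotic and pointwise in the instance, and its fitting step is not designed to be computationally practical. The exact constant and the minimax order are attained by different policies. At $\alpha=2$, Theorems 2 and 3 hold, but our proofs only place the minimax order between $\sqrt T$ and $\sqrt{T\log T}$.

## A PROOFS OF THE DENSITY COMPARISONS

Constants $c,C>0$ may change between lines and may depend on $(K,h,C_0,b)$. Under (P), the constants in Propositions 1 and 3 are uniform when $\alpha$ ranges over a compact subset of $(1,\infty)$. Statements about densities hold almost everywhere. Reflection preserves Assumption 1 and $\mathcal G_m$, so in density calculations we treat $L_T$ as a sum of $T$ variables with density $f$.

The function $h$ is subadditive, $h(x)/x$ is nonincreasing, and $\log(1+x)\le Ch(x)$. Subadditivity gives
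$$q(x)\le C_0^2\,e^{h(|x-y|)}q(y)\tag{A.1}$$
for $q=f$, and hence for every convolution of $f$ with a probability law.

For independent variables $Z_j$ with densities $f_j$, put $\Sigma_j=\sum_{i\ne j}Z_i$ and $M_j=\max_{i\ne j}|Z_i|$. Splitting according to the summand of largest modulus shows that their sum has density
$$q(x)=\sum_j\mathbb E\big[f_j(x-\Sigma_j)\mathbf 1\{|x-\Sigma_j|>M_j\}\big].\tag{A.2}$$

### A.1 DECOUPLING

The first lemma is a quantitative form of Kesten's bound for subexponential densities.

**Lemma 1.** *Let $n\ge1$. Let $Z_0,\dots,Z_n$ be independent, where $Z_0$ has density $f$ and the others have densities at most $C_1f$. The density $q$ of their sum satisfies*
$$e^{-Ch(n)}f\le q\le e^{Ch(n)}f,$$
*where $C$ may depend on $C_1$.*

*Proof.* The function $e^{-h}$ is convex and $\mathbb E|\Sigma_0|\le Cn$. By (A.1) and Jensen's inequality,
$$q(x)=\mathbb Ef(x-\Sigma_0)\ge C_0^{-2}f(x)e^{-h(Cn)},$$
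which gives the lower bound.

For the upper bound, put $\phi(s)=h((n\vee s)+s)-h(n\vee s)$. Suppose that $z=|x-\Sigma_j|>M_j$. Increments of $h$ decrease, so
$$h(|x|)\le h\Big((z\vee n)+\sum_{i\ne j}|Z_i|\Big)\le h(z)+h(n)+\sum_{i\ne j}\phi(|Z_i|).$$
Substituting into (A.2) gives
$$q(x)\le Ce^{h(n)}f(x)\sum_{j=0}^n\prod_{i\ne j}\mathbb Ee^{\phi(|Z_i|)} .$$
Concavity gives both $\phi(s)\le sh(n)/n$ and $\phi(s)\le h(2s)-h(s)$. Since $e^\phi\le1+\phi e^\phi$,
$$\mathbb Ee^{\phi(|Z_i|)}\le1+C\,\frac{h(n)}n\int_0^\infty s\,e^{h(2s)-2h(s)}\,ds .$$
Under (P), the integral is finite because $\alpha>1$. Under (S), it is finite because $h(2s)-2h(s)\sim-(2-2^\kappa)h(s)$. Each product is therefore at most $e^{Ch(n)}$, and so is $n+1$. □

*Proof of Proposition 1.* Among the first $m$ summands, let $N^+$ and $N^-$ count those above $b+1$ and those below $-b-1$. Let $W$ be the sum of the others, and put $V=(W,N^+,N^-)$. Write $f_+$ and $f_-$ for $f$ conditioned on the two tails. Both are at most $Cf$. The conditional density given $\mathcal G_m$ is
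$$g_T(y\mid V)=\big(f^{*(T-m)}*f_+^{*N^+}*f_-^{*N^-}\big)(y-W).$$
It contains a factor $f$ because $m<T$. By Lemma 1, changing a count by $n$ changes this density by a factor of at most $e^{Ch(n)}$. A change in $W$ is controlled by (A.1). Hence, for any two possible values $v,v'$,
$$g_T(y\mid v')\ge e^{-Ch(\|v-v'\|_1)}g_T(y\mid v).$$
Average $v'$ over the law of $V$ and apply Jensen's inequality. The vector $V$ is a sum of $m$ bounded i.i.d. vectors, so $\mathbb E\|V-\mathbb EV\|_1\le C\sqrt m$. We obtain
$$g_T(y\mid V)\le\exp\big\{Ch\big(\|V-\mathbb EV\|_1+\sqrt m\big)\big\}\,g_T(y).\tag{A.3}$$
Finally, $\|V-\mathbb EV\|_1\le Cm$. □

*Proof of Proposition 2.* Write $R=\mathsf{Reg}_T$. If $L_T+R>x+r+w$ and $L_T\le x+w$, then $R>r$ and $L_T>x-R$. Conditioning on $\mathcal G_m$ gives
$$\mathbb P(L_T+R>x+r+w)\le\mathbb P(L_T>x+w)+\mathbb E\big[\Xi\,\Psi_w(R)\mathbf 1\{R>r\}\big]\,\mathbb P(x<L_T\le x+w).$$
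The right side is at most $\mathbb P(L_T>x)$. □

### A.2 LOCAL BOUNDS FOR POWER TAILS

**Lemma 2.** *Assume (P) and let $T$ be large.*

*(i) We have $g_T\ge cT^{-\alpha}$ on $[-3T,3T]$. For each fixed $\gamma>0$, we have $g_T(x)\asymp T|x|^{-1-\alpha}$ on $|x|\ge\gamma T$.*

*(ii) Let $\alpha<2$ and $\Phi(x)=T(T^{1/\alpha}+|x|)^{-1-\alpha}$. Then $g_T\asymp\Phi$. More generally, let $Z_1,\dots,Z_n$ be independent and centered, with $c_1T\le n\le T$. Suppose that their densities are at most $C_1(1+|x|)^{-1-\alpha}$ and that $\mathbb P(|Z_i|>z)\ge c_1(1+z)^{-\alpha}$ for $z\ge0$. Then their sum has density at most $C\Phi$.*

*Proof.* Fix $p\in(1,2)$ with $p\le\alpha$, and put $\sigma=T^{1/p}$. Consider at most $T$ independent centered variables $Z_i$ with densities at most $C_1(1+|x|)^{-1-\alpha}$. Let $q$ be the density of their sum.

*A Fuk–Nagaev bound.* For $t\ge0$ and $u\le1$, we have $e^{tu}\le1+tu+e^t\min\{u^2,|u|\}$. The bound $\mathbb P(|Z_i|>z)\le Cz^{-p}$ gives $\mathbb E\min\{Z_i^2/y^2,|Z_i|/y\}\le Cy^{-p}$. Also $\mathbb E[Z_i\mathbf 1\{Z_i\le y\}]\le0$. Thus
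$$\mathbb E\big[e^{tZ_i/y}\mathbf 1\{Z_i\le y\}\big]\le1+Ce^ty^{-p}.$$
Take $e^t=y^p/T$ and apply Markov's inequality to both signs. For all $x,y>0$,
$$\mathbb P\Big(\Big|\sum_iZ_i\Big|\ge x,\ \max_i|Z_i|\le y\Big)\le C(\sigma/y)^{px/y},\tag{A.4}$$
where the case $y<\sigma$ is trivial.

*Upper bounds.* Let $\omega=\max_j\|(1+M_j)^{-1-\alpha}\|_{L^2}\le1$. Then (A.2) gives $q\le CT\omega$.

Now fix $J\ge2$. The part of (A.2) with $|x-\Sigma_j|\ge|x|/J$ is at most $C_JT|x|^{-1-\alpha}$. On the remaining part, $M_j\le|x|/J$ and $|\Sigma_j|\ge|x|/2$. By Cauchy–Schwarz and (A.4),
$$q(x)\le C_JT|x|^{-1-\alpha}+C_JT\omega\,(\sigma/|x|)^{pJ/4}.\tag{A.5}$$

*Lower bounds for $g_T$.* Let $y$ be a large constant multiple of $\sigma$. Call a set of summands *small* if each of them, and also their sum, has modulus below $y$. By (A.4) and a union bound, any fixed set is small with probability at least $1/2$. Restricting (A.2) to this event gives
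$$g_T(x)\ge cT|x|^{-1-\alpha}\qquad(|x|\ge2y).\tag{A.6}$$
For $|x|\le2y$, consider the event that summand $i$ lies in $[4y,5y]$, summand $j$ is at most $-y$, and the rest are small. These $T(T-1)$ events are disjoint. Given the other summands, the value of summand $j$ that makes the total equal to $x$ lies in $[-8y,-y]$. Hence
$$g_T(x)\ge cT^2\sigma^{-1-2\alpha}\qquad(|x|\le2y).\tag{A.7}$$

*Conclusion.* For (i), take $p=(2\alpha+1)/(\alpha+2)$, which lies in $(1,\min\{\alpha,2\})$. Then $\sigma=o(T)$ and the bound in (A.7) is $cT^{-\alpha}$. Together with (A.6), this gives the lower bounds. For $|x|\ge\gamma T$, we have $\sigma/|x|\le C|x|^{1/p-1}$, so (A.5) with large $J$ gives the upper bound.

For (ii), take $p=\alpha$. Then (A.6) and (A.7) give $g_T\ge c\Phi$. The lower bound on the tails gives $\mathbb P(M_j\le z)\le\exp\{-cT(1+z)^{-\alpha}\}$, and hence $\omega\le C\sigma^{-1-\alpha}$. Use $q\le CT\omega$ for $|x|\le\sigma$. For $|x|>\sigma$, use (A.5) with $pJ/4\ge1+\alpha$. □

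*Proof of Proposition 3.* The first bound follows from (A.1) applied to $g_T$. For the second, use Lemma 2(i). If $|x|\le2T$, the numerator of the ratio is at most one and the denominator is at least $cT^{-\alpha}$. If $|x|>2T$, then $g_T$ varies by a bounded factor on $(x-T,x+1]$, so the ratio is at most $CT\le CT^\alpha$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 TAIL-MATCHED VERIFICATION

Fix $k$ with $\mathcal F_k$ nonempty, and let $\eta<1/(4k)$. Here $c,C$ may depend on $(k,\eta)$, while $c_k,C_k$ do not depend on $\eta$. Call $\tilde u$ *close* to $u$ if
$$|\theta(\tilde u)-\theta(u)|\le\eta,\qquad|\alpha(\tilde u)-\alpha(u)|\le\eta,\qquad\sup_{|y|\le b_0+1}|\log\tilde u(y)-\log u(y)|\le\eta .$$

**Lemma 3** (Fitting from clipped samples). *There are $b\ge\max\{b_0,1\}$ and an estimator $\mathrm{Fit}$ that uses only samples projected onto $[-b,b]$, with the following property. Given $n$ samples from any $u\in\mathcal U_k$, it returns an element of $\mathcal U_k$ close to $u$ with probability at least $1-2e^{-cn}$.*

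*Proof.* By Arzelà–Ascoli, every sequence in $\mathcal U_k$ has a subsequence along which the means and indices converge and the log-densities converge locally uniformly. The densities have a common envelope with finite first moment. The limit therefore lies in $\mathcal U_k$ and has the limiting mean and index, and convergence also holds in $L^1$. Thus $\mathcal U_k$ is compact in Kolmogorov distance, and there is $s>0$ such that distance at most $3s$ implies closeness.

Choose $b$ so that every $u\in\mathcal U_k$ has mass at most $s$ outside $(-b,b)$. Let $\mathrm{Fit}$ select, from a finite $s$-net, an element whose distribution function is uniformly nearest to the empirical one on $(-b,b)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is within $s$ of the true one with probability at least $1-2e^{-2ns^2}$. The selected element is then within $3s$ of $u$. □

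Let $\Theta_k$ contain the pairs $(f,\mu)$ with $f\in\mathcal F_k$, a unique optimal arm $i^\star$, all other gaps at least $1/k$, and $\mu^\star\le1-1/k$. Write $u_i=f(\cdot-\mu_i)$. By compactness and continuity, $I\ge c_k$ on $[1/k,2]$, uniformly over $\mathcal F_k$.

**Lemma 4** (Errors and exploration cost). *Let $\eta$ be small enough in terms of $k$. For large $T$, uniformly over $\Theta_k$, Algorithm 1 satisfies:*

*(i) for each suboptimal $j$, it commits to $j$ with probability at most $2\exp\{-\Delta_j^\kappa(H_T+\eta\ell)\}$;*

*(ii) $\mathbb P(\mathsf{Reg}_T>r)\le Ce^{-c\ell}$, where $r=(\mathcal C(\mu)+C_k\eta)H_T$.*

*Proof.* (i) The probability that some fit based on $n_1$ samples is not close is at most $Ce^{-c\ell\log\ell}$. This is negligible against the claimed bound. If all these fits are close, the fallback in Step 4 selects $i^\star$. Committing to $j$ then requires that $j$ is the leader and that $i^\star$ is rejected.

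Condition on Steps 1 and 2, with leader $j$ and with $\hat u$ close to $u_j$. Then $\hat d\ge\Delta_j$ and $\hat H\ge H_T+\eta\ell$. For $|y|<b_0$,
$$u_{i^\star}(y)=u_j(y-\Delta_j)\le e^\eta\,\hat u(y-\Delta_j).$$
For $Y\sim u_{i^\star}$, it follows that
$$\mathbb E\exp\{\lambda_{i^\star,\Delta_j}(Y)\}\le e^{-2\eta}(e^\eta+\eta)\le1 .$$
By Ville's inequality, $i^\star$ is rejected with probability at most $\exp\{-\Delta_j^\kappa\hat H\}$.

(ii) With probability at least $1-Ce^{-c\ell}$, all fits in Steps 1 and 2 are close. Condition on such fits. Then the leader is $i^\star$, and
$$\hat H\le(1+3\eta)H_T,\qquad\hat d\le\bar d:=\min\{1,\,1-\mu^\star+2\eta\}.$$

Fix $i\ne i^\star$ and $d\in[0,1]$. The function $\log(u_i(y)/u_{i^\star}(y-d))$ has modulus at most $2k$ and has mean $I(\Delta_i+d)$ under $u_i$. On $|y|<b_0$, it differs from the fitted log-ratio by at most $2\eta$. Hence, for $Y\sim u_i$,
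$$\mathbb E\lambda_{i,d}(Y)\ge I(\Delta_i+d)-(2k+4)\eta .$$
The scores are bounded by $2k+1$ and are $k$-Lipschitz in $d$. Apply Hoeffding's inequality on an $\eta$-net of $[0,1]$. For each fixed $n$, with probability at least $1-Ce^{-cn}$,
$$\sum_{s\le n}\lambda_{i,d}(Y_s)\ge n\big[I(\Delta_i+d)-(4k+5)\eta\big]\qquad\text{for all }d\in[0,1].$$
Take $(4k+5)\eta\le c_k/2$ and
$$n=\Big\lceil(1+3\eta)H_T\sup_{0<d\le\bar d}\frac{d^\kappa}{I(\Delta_i+d)-(4k+5)\eta}\Big\rceil .$$
This $n$ is of order $\ell$, so it is below $n_1$ for large $T$. Arm $i$ is therefore rejected within $n$ pulls, except with probability $Ce^{-c\ell}$.

The function $d^\kappa/I(\Delta_i+d)$ is bounded by $C_k$ on $(0,1]$ and is $C_k$-Lipschitz on $[1/k,1]$. Since $1-\mu^\star\ge1/k$, for large $T$ we have
$$n\le H_T\Big(\sup_{0<d<1-\mu^\star}\frac{d^\kappa}{I(\Delta_i+d)}+C_k\eta\Big).$$
Step 1 costs at most $Kn_0$. Step 2 and the commitment cost nothing. Multiplying by $\Delta_i$ and summing proves (ii). □

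*Proof of Theorem 2.* Algorithm 1 commits within $m=Kn_0+2Kn_1$ rounds and uses only clipped rewards. Since $h(x)\le Cx^{(1+\kappa)/2}$ for $x\ge1$, we have $m=o(T)$ and $h(m)=o(\ell)$. Proposition 1 therefore permits $\Xi=e^{o(\ell)}$.

If the policy commits to $i^\star$, then $\mathsf{Reg}_T\le m$, and $\Psi_1(m)=e^{o(\ell)}$. If it commits to $j\ne i^\star$, then $\mathsf{Reg}_T\le\min\{T,\Delta_jT+m\}$, and
$$\Psi_1(\mathsf{Reg}_T)\le\exp\{\Delta_j^\kappa H_T+o(\ell)\}.$$
Under (P), this is the second bound of Proposition 3. Under (S), it follows from the first bound, from $\log T=o(\ell)$, and from the uniform convergence $h(dT)/h(T)\to d^\kappa$ on $[1/k,1]$. Lemma 4 now gives
$$\mathbb E\big[\Xi\,\Psi_1(\mathsf{Reg}_T)\mathbf 1\{\mathsf{Reg}_T>r\}\big]\le e^{o(\ell)}\big(Ce^{-c\ell}+2Ke^{-\eta\ell/k}\big)\longrightarrow0,$$
uniformly over $\Theta_k$. By Proposition 2, $D_T\le r+1$ for large $T$.

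Choose $\eta=\eta_k$ with $C_k\eta_k\le1/k$. There is then a strictly increasing sequence $T_k$ such that the level-$k$ policy satisfies
$$D_T(\mu)\le(\mathcal C(\mu)+2/k)H_T\qquad\text{on }\Theta_k,\text{ for all }T\ge T_k .$$
TMV uses level $k$ when $T_k\le T<T_{k+1}$, and plays arbitrarily before the first threshold. Every pair $(f,\mu)$ in the theorem belongs to $\Theta_k$ for all large $k$. Hence $\limsup D_T(\mu)/H_T\le\mathcal C(\mu)$. Theorem 3 gives the matching lower limit. □

### B.2 THE MINIMAX POLICY

*Proof of the upper bounds in Theorem 4.* Write $R=\mathsf{Reg}_T$, which is $\mathcal G_{T-1}$-measurable with $b=1$.

*Pseudo-regret tail.* Let $\bar\mu_i$ be the mean projected reward of arm $i$. As a function of $\mu_i$, it has derivative $\mathbb P(0<\mu_i+\xi_1<1)\ge c_0:=C_0^{-1}e^{-h(1)}$. Thus $\max_j\bar\mu_j-\bar\mu_i\ge c_0\Delta_i$.

To bound the law of $R$, we may draw each arm's rewards in advance. Let $\bar Y_{i,n}$ be the average of the first $n$ projected rewards of arm $i$, and put
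$$\zeta=\max_{i,\ n\le T}\big(|\bar Y_{i,n}-\bar\mu_i|-\mathrm{rad}(n)\big)_+ .$$
Let $\mathcal E$ be the event that $|\bar Y_{i,n}-\bar\mu_i|>\sqrt{\Gamma h(T)/n}$ for some $i$ and some $n\le T$. Outside $\mathcal E$, the event $\zeta>y$ forces $n|\bar Y_{i,n}-\bar\mu_i|>x_T+ny$ for some $i,n$. Hoeffding's inequality, and Ville's inequality with parameter $8y$, give
$$\mathbb P(\mathcal E)\le2KTe^{-2\Gamma h(T)},\qquad\mathbb P(\zeta>y,\ \mathcal E^c)\le2Ke^{-8x_Ty}\quad(y>0).\tag{B.1}$$
If arm $i$ is pulled after $n\ge1$ earlier pulls, comparing its index with that of an optimal arm gives
$$c_0\Delta_i\le2\,\mathrm{rad}(n)+2\zeta .\tag{B.2}$$
Apply this at the last pull of each arm to obtain $R\le K+(2Kx_T+2T\zeta)/c_0$. Hence
$$\mathbb P(R>z,\ \mathcal E^c)\le2Ke^{-c_2x_Tz/T}\qquad(z\ge C_2x_T).\tag{B.3}$$

By Proposition 2 and Cauchy–Schwarz, it suffices to find $r,w=O(x_T)$ such that
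$$\mathbb E[\Xi^2]\;\mathbb E\big[\Psi_w(R)^2\mathbf 1\{R>r\}\big]\le1.\tag{B.4}$$
In both cases below, $\Xi$ and $\Psi_w(R)$ are at most $e^{Ch(T)}$. For large $\Gamma$, the event $\mathcal E$ therefore contributes $o(1)$ to (B.4).

*Type (S), or type (P) with $\alpha\ge2$.* Put $a=h(x_T)=x_T^2/T$ and $w=1$. Take $\Xi$ from (A.3) with $m=T-1$. We have $h(s)\le a(1+s/x_T)$ and $\sqrt T\le x_T$. Hoeffding's lemma gives $\mathbb Ee^{t\|V-\mathbb EV\|_1}\le8e^{Ct^2T}$. Since $(a/x_T)^2T=a$, these bounds yield $\mathbb E\Xi^2\le e^{Ca}$.

Because $\kappa<1$, for every $\eta>0$ there is $\Lambda$ with $h(\Lambda x_T)\le\eta\Lambda a$ for large $T$. By concavity, $h(z)\le a(\eta\Lambda+\eta z/x_T)$ for all $z\ge0$. For small $\eta$, Proposition 3 then gives
$$\Psi_1(z)^2\le e^{Ch(z)}\le\exp\Big\{C'a+\frac{c_2x_Tz}{2T}\Big\}.$$
Integrate this against (B.3). The left side of (B.4) is at most $4K\exp\{C''a-c_2ar/(2x_T)\}+o(1)$. This is below one when $r$ is a large constant multiple of $x_T$.

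*Type (P) with $\alpha<2$.* Take $w=\sqrt T$ and put $U=\mathbb E[L_T\mid\mathcal G_{T-1}]$. This is a sum of bounded centered i.i.d. variables. Except with probability $e^{-cT}$, we have $N^++N^-\ge c_1T$. On that event, $L_T-U$ is conditionally a sum of $N^++N^-+1$ variables to which Lemma 2(ii) applies. The conditional density of $L_T$ at $y$ is therefore at most
$$C\Phi(y-U)\le C(1+|U|/\sqrt T)^{1+\alpha}g_T(y).$$
Use this factor as $\Xi$, and use Proposition 1 on the exceptional event. Then $\mathbb E\Xi^2\le C$.

Since $g_T\asymp\Phi$, we also have $\Psi_w(z)\le C(1+z/\sqrt T)^{2+\alpha}$. By (B.3), inequality (B.4) holds when $r$ is a large constant multiple of $\sqrt T$.

*A fixed instance.* If all gaps vanish, then $D_T=0$. Otherwise let $\Delta_{\min}$ be the smallest positive gap. When $\zeta\le c_0\Delta_{\min}/4$, (B.2) gives $N_i\le1+16\Gamma h(T)/(c_0\Delta_i)^2$ for each suboptimal arm.

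By (B.1), the complementary event has probability at most $2Ke^{-2c_0\Delta_{\min}x_T}+\mathbb P(\mathcal E)$. We have $x_T=T^{1/(2-\kappa)+o(1)}$ and $1/(2-\kappa)>\kappa$, so $x_T/h(T)\to\infty$. Propositions 1 and 3 give $\Xi\,\Psi_1(T)\le e^{Ch(T)}$. Proposition 2 with $w=1$ therefore applies for large $\Gamma$ and $T$. Since $h(T)\asymp H_T$, the claim follows. □

## C PROOFS OF THE LOWER BOUNDS

Suppose that $\mu'$ is obtained from $\mu$ by raising the mean of arm $i$ by $s$. The divergence decomposition (Lattimore & Szepesvári, 2020, Lemma 15.1) states that the two laws of the history have KL divergence $\mathbb E_\mu[N_i]I(s)$. By data processing, every event $G$ determined by the history satisfies
$$\mathbb E_\mu[N_i]\,I(s)\ge\mathbb P_\mu(G)\log\frac1{\mathbb P_{\mu'}(G)}-\log2 .\tag{C.1}$$
Write $S_T=\sum_tY_t$ for the total payoff.

### C.1 LIGHT TAILS

*Proof of Theorem 1.* Let $G=\{S_T<9T/16\}$. Under $\mu$, we have $S_T\le T/2-L_T$, so $\mathbb P_\mu(G)\to1$ uniformly over policies. Under $\mu'$, the event is $\{\widehat{\mathsf{Reg}}_T>3T/16\}$. If $D_T(\mu')\le T/16$, Chernoff's bound gives
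$$\mathbb P_{\mu'}(G)\le\mathbb P(L_T>T/8)\le e^{-cT}.$$
Then (C.1) gives $\mathbb E_\mu N_2\ge c'T$, and so $D_T(\mu)\ge c'T/4$. □

### C.2 THE EXACT CONSTANT

**Lemma 5.** *Under (S), $\mathbb P(L_T>\gamma T)\le\exp\{-(\gamma^\kappa-o(1))h(T)\}$ for each $\gamma>0$. Under (S), or under (P) with $\alpha>2$, $\mathbb P(L_T>x_T)\le e^{-ch(x_T)}$ for large $T$.*

*Proof.* Put $v_\eta=\mathbb E[\xi_1^2e^{\eta h(|\xi_1|)}]$ and $t=\eta h(x)/x$. For $0\le s\le x$, we have $ts\le\eta h(s)$. The inequality $e^u\le1+u+u^2e^{u_+}$ then gives $\mathbb E[e^{-t\xi_1}\mathbf 1\{\xi_1\ge-x\}]\le1+t^2v_\eta$. Hence
$$\mathbb P(L_T>x)\le T\,\mathbb P(\xi_1<-x)+\exp\big\{-\eta h(x)+v_\eta\eta^2Th(x)^2/x^2\big\}.$$
Under (S), $v_\eta$ is finite for all $\eta<1$, and $\mathbb P(\xi_1<-x)\le e^{-(1-o(1))h(x)}$. Take $x=\gamma T$ and let $\eta\uparrow1$ to obtain the first claim.

For the second claim, take $x=x_T$ and choose $\eta$ so small that $v_\eta\eta\le1/2$. This is also possible under (P) with $\alpha>2$. The second term is then at most $e^{-\eta h(x_T)/2}$. The first term is at most $e^{-(1-o(1))h(x_T)}$ under (S), and at most $CT^{1-\alpha/2}$ under (P). □

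*Proof of Theorem 3.* Fix a suboptimal arm $i$ and numbers with $0<2\eta<d<1-\mu^\star$. Obtain $\mu'$ by raising the mean of arm $i$ to $\mu^\star+d$. Let $R'$ be the pseudo-regret of the action sequence computed with the means $\mu'$. Define
$$G=\{S_T<T(\mu^\star+\eta)\le S_T+R'\}.$$

Under $\mu$, we have $\mathbb E\,\mathsf{Reg}_T\le D_T(\mu)=o(T)$. Hence $S_T/T\to\mu^\star$ and $N_i/T\to0$ in probability. Since $R'\ge d(T-N_i)$, it follows that $\mathbb P_\mu(G)\to1$.

Put $x=(d-\eta)T$ and $D'=D_T(\mu')$. Under $\mu'$, the event is $G=\{L_T\le x<L_T+R'\}$. Since $R'\ge0$,
$$\mathbb P_{\mu'}(G)=\mathbb P_{\mu'}(\widehat{\mathsf{Reg}}_T>x)-\mathbb P(L_T>x)\le\mathbb P(x-D'<L_T\le x).\tag{C.2}$$
Under (P), we have $D'\le T^{o(1)}$, so Lemma 2(i) bounds this by $T^{-\alpha+o(1)}$. Under (S), we have $D'=o(T)$, so Lemma 5 applies with $\gamma=d-2\eta$. In both cases, (C.1) gives
$$\liminf_{T\to\infty}\frac{\mathbb E_\mu N_i}{H_T}\ge\frac{(d-2\eta)^\kappa}{I(\Delta_i+d)} .$$
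Let $\eta\downarrow0$, take the supremum over $d$, multiply by $\Delta_i$, and sum over $i$. □

### C.3 THE MINIMAX RATE

*Proof of the lower bound in Theorem 4.* Let $\mu=(\frac12,\frac12-\Delta,0,\dots,0)$, and obtain $\mu'$ by raising the second mean to $\frac12+\Delta$. Recall that $I(2\Delta)\le C\Delta^2$.

First take $\Delta=T^{-1/2}$. The two laws of the history have bounded KL divergence. The Bretagnolle–Huber inequality, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, with $A=\{N_2>T/2\}$ shows that one of the two expected regrets is at least $c\sqrt T$. This holds for every density in Assumption 1 and settles the case $\alpha<2$.

In the remaining cases, take $\Delta=3x_T/T$ and $G=\{S_T<T/2+x_T\}$. The variance is finite and $x_T/\sqrt T\to\infty$, so $\mathbb P_\mu(G)\to1$ uniformly over policies. Under $\mu'$, the event is $\{\widehat{\mathsf{Reg}}_T>2x_T\}$. If $D_T(\mu')\le x_T$, Lemma 5 gives $\mathbb P_{\mu'}(G)\le e^{-ch(x_T)}$. By (C.1),
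$$D_T(\mu)\ge\Delta\,\mathbb E_\mu N_2\ge\frac{c'h(x_T)}{\Delta}=\frac{c'x_T}{3}.\qquad\square$$

## D PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* By its validity condition, BCRR eliminates no arm until every arm has been pulled at least $(T/K)^{1/(1+\varepsilon)}$ times (Anonymous, 2027, Proposition 3 and Algorithm 1). For large $T$, its shortfall is therefore surely at least $L_T+2cT^{1/(1+\varepsilon)}$ for some $c>0$. By Theorem 2, every quantile of TMV's shortfall exceeds the corresponding quantile of $L_T$ by at most $O(\log T)$, uniformly in the level. □

*Proof of Corollary 2.* By the definition of $\mathcal C(\mu)$, some suboptimal arm $i$ satisfies
$$\mathbb E_\mu N_i\le(\beta+o(1))\log T\sup_{0<d<1-\mu^\star}\frac1{I(\Delta_i+d)}$$
along an infinite sequence of horizons. Choose $\beta'\in(\beta,\alpha-\gamma)$. For a nearly maximizing $d$, we then have $\mathbb E_\mu[N_i]\,I(\Delta_i+d)\le\beta'\log T$ for all large $T$ in this sequence.

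Define $\mu'$, $G$, and $x$ as in the proof of Theorem 3, with $\eta=d/3$. Again $\mathbb P_\mu(G)\to1$, so (C.1) gives $\mathbb P_{\mu'}(G)\ge T^{-\beta'-o(1)}$. If $D_T(\mu')>x/2$, then $D_T(\mu')\ge dT/3$. Otherwise, (C.2) and Lemma 2(i) give $\mathbb P_{\mu'}(G)\le CD_T(\mu')T^{-\alpha}$. In that case $D_T(\mu')\ge T^{\alpha-\beta'-o(1)}\ge T^\gamma$ for large $T$. □
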